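\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prob}{Prob}

\title{Short Proofs of Sphere-Size Bounds for the Sum-Rank Metric\\
with Equal Blocks and for Coordinate-Additive Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
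\maketitle

\begin{abstract}
We give a short proof of the closed-form bounds of Sauerbier Couv\'ee,
Jerkovits and Bariffi on spheres in the sum-rank metric with blocks of equal
size. A single monotonicity property reduces the upper and lower bounds to the
same Gaussian sum, which is then estimated directly. The argument also sharpens
their convolution bound by a factor exponential in the number of blocks.
Their entropy bounds, for coordinate-additive metrics on finite alphabets and
radii strictly between zero and the maximum, are read off from one identity. We
correct their strict inequality in a degenerate case of length at most two.
\end{abstract}

\section{Introduction}\label{sec:intro}

Packing and covering arguments in coding theory need estimates for the number of
words of a given weight. For the Hamming metric this number has a simple
formula. For the sum-rank metric it is a sum over all ways of distributing the
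weight among the blocks, and one would like to replace the sum by a closed
expression.

Two kinds of estimates are available. Loeliger~\cite{Loe} bounded the volume of a
ball, for any additive weight, by means of the entropy of a Boltzmann
distribution; related asymptotic results appear in~\cite{GO,BGR}. For the
sum-rank metric, Puchinger, Renner and Rosenkilde~\cite{PRR} found a closed-form
upper bound, and Ott, Puchinger and Bossert~\cite{OPB} found a closed-form lower
bound. Sauerbier Couv\'ee, Jerkovits and Bariffi~\cite{SJB} advanced both lines
of work. The main focus of their paper is the sum-rank metric with $\ell$ equal
blocks, and we take its closed-form bounds \cite[Theorems~14, 16 and~18]{SJB}
together as its main theorem. They are restated in
\eqref{eq:U1}--\eqref{eq:L} below. The proof in~\cite{SJB}, which is the only one
we know of, uses an induction over convolutions on the upper side. On the lower
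side it uses estimates for $q$-binomial coefficients, Euler's pentagonal number
theorem, and an auxiliary polynomial factored by the $q$-binomial theorem.

In this paper we prove that theorem, for all its parameters and with the same or
better constants, without these steps. After normalization, the number of
matrices of rank $i$ is the product of the first $i$ terms of a decreasing
sequence. It therefore lies between two geometric progressions in $i$, and a
geometric progression contributes the same factor however the weight is
distributed among the blocks. What remains is a Gaussian sum. We bound it from
below by its largest terms, and from above by counting its terms or by dropping
one coordinate. The one outside tool is the classical Fourier series of a
periodized Gaussian. To cover the other sphere bounds of~\cite{SJB} as well, we
also treat the entropy bounds \cite[Theorems~8--10]{SJB} and the convex hull
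refinement \cite[Theorem~19]{SJB}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:entropy} contains the
entropy bounds. The main theorem is proved in Section~\ref{sec:sumrank}, which
does not depend on Section~\ref{sec:entropy}. Section~\ref{sec:comparison}
compares our proofs and bounds with the earlier ones, and
Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $q$ is a prime power, $\ell$ is a positive integer and
$\N=\{0,1,2,\dots\}$.

\subsection{Coordinate-Additive Metrics}

Let $\A$ be a finite abelian group. A \textbf{weight function} is a map
$\wt\colon\A\to\N$ that vanishes exactly at $0$, is invariant under negation and
is subadditive. Write $\mu$ for its largest value. The weight of a word in
$\A^\ell$ is the sum of the weights of its coordinates, and the \textbf{sphere}
$\Sp^\ell_t$ is the set of words of weight $t$. It is empty unless $t$ is an
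integer with $0\le t\le\mu\ell$. We always write $\rho:=t/\ell$.

The \textbf{sum-rank metric} with $\ell$ blocks of size $m\times\eta$, where
$m,\eta\ge1$, is the case $\A=\F_q^{m\times\eta}$ with the rank as weight. Here
$\mu=\min\{m,\eta\}$, and the sphere is denoted by $\Sp^{m,\eta,\ell,q}_t$.

\subsection{Sizes of Spheres}

For $0\le i\le\mu$, let $N_i$ be the number of matrices of rank $i$ in
$\F_q^{m\times\eta}$. Such a matrix is the product of an $m\times i$ matrix and
an $i\times\eta$ matrix, both of rank $i$, in exactly $|\mathrm{GL}_i(\F_q)|$
ways. This gives the standard formula
\begin{equation}\label{eq:N}
  N_i=\prod_{j=0}^{i-1}\frac{(q^m-q^j)(q^\eta-q^j)}{q^i-q^j}.
\end{equation}
Sorting words by the ranks $\bt=(t_1,\dots,t_\ell)$ of their blocks, we have
\begin{equation}\label{eq:exact}
  \bigl|\Sp^{m,\eta,\ell,q}_t\bigr|=\sum_{\bt\in\T}N_{t_1}\cdots N_{t_\ell},
  \qquad
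  \T:=\bigl\{\bt\in\{0,\dots,\mu\}^\ell : t_1+\dots+t_\ell=t\bigr\}.
\end{equation}

\section{Information-Theoretic Bounds}\label{sec:entropy}

In this section $\A$ and $\wt$ are arbitrary, and $0<\rho<\mu$. Put
$F(y):=\sum_{a\in\A}y^{\wt(a)}$. For $b\in\R$, the \textbf{Boltzmann
distribution} is $P_b(a):=q^{-b\wt(a)}/F(q^{-b})$. We use this distribution as
in~\cite{Loe,SJB}, but arrange the argument as the exponential change of measure
familiar from Cram\'er's theorem \cite[Section~2.2]{DZ}.

\begin{lemma}\label{lem:tilt}
There is exactly one $\beta\in\R$ for which $P_\beta$ has mean weight $\rho$. The
entropy $H_\rho:=-\sum_aP_\beta(a)\log_qP_\beta(a)$ equals
$\min_{y>0}\log_q\bigl(F(y)/y^\rho\bigr)$, the minimum is attained at
$y=q^{-\beta}$, and
\begin{equation}\label{eq:P}
  P_\beta(a)=q^{-H_\rho-\beta(\wt(a)-\rho)}\qquad(a\in\A).
\end{equation}
\end{lemma}

\begin{proof}
The substitution $y=q^{-b}$ turns $F(y)/y^\rho$ into
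$\Phi(b):=\sum_aq^{b(\rho-\wt(a))}$. Since $\rho-\wt(a)$ takes both signs, $\Phi$
is strictly convex and tends to infinity as $b\to\pm\infty$. So it has exactly
one critical point $\beta$, where it is smallest. As
$P_b(a)=q^{b(\rho-\wt(a))}/\Phi(b)$, the equation $\Phi'(b)=0$ says that $P_b$
has mean weight $\rho$. Averaging
$-\log_qP_\beta(a)=\log_q\Phi(\beta)+\beta(\wt(a)-\rho)$ under $P_\beta$ gives
$H_\rho=\log_q\Phi(\beta)$, and with it \eqref{eq:P}.
\end{proof}

Now let $t=\rho\ell$ be an integer, and let $W$ be the weight of a random word
whose $\ell$ coordinates are independent with distribution $P_\beta$. Then $W$
has mean $t$ and variance $\ell\sigma^2$, where $\sigma^2>0$ is the variance of
$\wt$ under $P_\beta$. By \eqref{eq:P}, each word of weight $t+j$ has probability
$q^{-\ell H_\rho-\beta j}$. Hence
\begin{equation}\label{eq:tilt}
  |\Sp^\ell_{t+j}|=q^{\ell H_\rho+\beta j}\,\Prob(W=t+j)\qquad(j\in\Z).
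\end{equation}

\begin{theorem}[{cf.\ \cite[Theorems~8--10]{SJB}}]\label{thm:entropy}
Let $t=\rho\ell$ be an integer with $0<\rho<\mu$. Let $0<\varepsilon<1$ and
$\delta:=\sqrt{\ell\sigma^2/(1-\varepsilon)}$. Then
\[
  |\Sp^\ell_t|\le q^{\ell H_\rho},\qquad
  \sum_{|j|<\delta}|\Sp^\ell_{t+j}|\ge\varepsilon\,q^{\ell H_\rho-|\beta|\delta},
  \qquad
  \max_{|j|<\delta}|\Sp^\ell_{t+j}|\ge
  \frac{\varepsilon\,q^{\ell H_\rho-|\beta|\delta}}{2\lceil\delta\rceil-1},
\]
where $j$ runs over integers. Both lower bounds are strict unless $\beta=0$ and
$W$ takes only the values $t$ and $t\pm\delta$, which forces $\ell\le2$. In that
case the bound on the sum is an equality, and the bound on the maximum is strict
exactly when $\delta>1$.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:tilt} with $j=0$. By \eqref{eq:tilt} and
Chebyshev's inequality,
\[
  \sum_{|j|<\delta}|\Sp^\ell_{t+j}|
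  \ge q^{\ell H_\rho-|\beta|\delta}\,\Prob(|W-t|<\delta)
  \ge\varepsilon\,q^{\ell H_\rho-|\beta|\delta}.
\]
The sum has $2\lceil\delta\rceil-1$ terms, which gives the bound on the maximum.

The first inequality in the display is an equality exactly when $\beta=0$, and
the second exactly when $|W-t|\in\{0,\delta\}$ always. The latter needs
$\ell\le2$, because $W$ takes each of the values $0,\mu,\dots,\ell\mu$. It also
makes $j=0$ the only nonzero term, so that the maximum equals the sum.
\end{proof}

The lower bounds are stated in~\cite{SJB} as strict in all cases, but the
exception does occur.

\begin{example}
Take the Hamming weight on $\F_2$, with $q=2$, $\ell=2$, $t=1$ and
$\varepsilon=1/2$. Then $\beta=0$, $H_\rho=1$ and $\delta=1$, and both lower
bounds read $2\ge2$.
\end{example}

\section{Bounds in the Sum-Rank Metric}\label{sec:sumrank}

Fix $m,\eta\ge1$, let $\mu=\min\{m,\eta\}$ and $M:=\max\{m,\eta\}$, and define
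\[
  \gamma_q:=\prod_{j=1}^\infty(1-q^{-j})^{-1},\qquad
  \gamma_{q,m,\eta}:=\prod_{j=M-\mu+1}^{M}(1-q^{-j})^{-1},\qquad
  \kappa:=\frac{(1-q^{-m})(1-q^{-\eta})}{1-q^{-1}}.
\]
Let $t$ be an integer with $0\le t\le\mu\ell$; for larger $t$ the sphere is empty
and the upper bounds are trivial. Write $t=t_*\ell+r$ with $t_*\in\N$ and
$0\le r<\ell$. All bounds in this section concern the \textbf{normalized sphere
size}
\[
  V:=q^{-t(m+\eta-t/\ell)}\,\bigl|\Sp^{m,\eta,\ell,q}_t\bigr|.
\]
In this notation, \cite[Lemma~2]{OPB} and \cite[Theorem~5]{PRR} give
$\gamma_q^{-\ell}q^{-\ell/4}\le V\le\gamma_q^\ell\binom{\ell+t-1}{\ell-1}$. The
main theorem of~\cite{SJB}, where $\kappa^t$ is written $\kappa_{q,m,\eta}(t)$,
consists of the three bounds
\begin{align}
  V&\le\kappa^t\binom{\ell+t-1}{\ell-1}q^{r^2/\ell-r},\label{eq:U1}\\
  V&\le\min\{\kappa^t,\gamma_q^\ell\}
     \prod_{k=1}^{\ell-1}\Biggl(1+\sqrt{\frac{k\pi}{(k+1)\ln q}}\Biggr),
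     \label{eq:U2}\\
  V&\ge\gamma_{q,m,\eta}^{-t/\mu}\binom{\ell}{r}q^{r^2/\ell-r}.\label{eq:L}
\end{align}
We compare $V$ with a Gaussian sum in Section~\ref{subsec:matrices}, and bound
that sum in Sections~\ref{subsec:upper} and~\ref{subsec:lower}.

\subsection{The Number of Matrices of Fixed Rank}\label{subsec:matrices}

\begin{lemma}\label{lem:block}
Write $N_i=c_i\,q^{i(m+\eta-i)}$. Then
$\gamma_{q,m,\eta}^{-i/\mu}\le c_i\le\min\{\kappa^i,\gamma_q\}$ for
$0\le i\le\mu$.
\end{lemma}

\begin{proof}
By \eqref{eq:N},
\[
  c_i=d_1\cdots d_i,\qquad
  d_j:=\frac{(1-q^{j-1-m})(1-q^{j-1-\eta})}{1-q^{-j}}.
\]
Omitting the numerators gives $c_i\le\gamma_q$. As $j$ runs from $1$ to $\mu$,
the numerator decreases and the denominator increases, so
$d_1\ge\dots\ge d_\mu>0$. The geometric means $c_i^{1/i}$ therefore decrease too,
and $c_\mu^{i/\mu}\le c_i\le c_1^i$. Here $c_1=\kappa$. In $c_\mu$ the factors
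$1-q^{j-1-\mu}$ cancel the denominators, which leaves
$c_\mu=\gamma_{q,m,\eta}^{-1}$.
\end{proof}

\begin{proposition}\label{prop:sandwich}
Let $D(\bt):=\sum_{i=1}^\ell(t_i-\rho)^2$ and $G:=\sum_{\bt\in\T}q^{-D(\bt)}$.
Then
\[
  \gamma_{q,m,\eta}^{-t/\mu}\,G\;\le\;V\;\le\;\min\{\kappa^t,\gamma_q^\ell\}\,G.
\]
\end{proposition}

\begin{proof}
For $\bt\in\T$ we have $\sum_it_i^2=t^2/\ell+D(\bt)$, so \eqref{eq:exact} becomes
$V=\sum_{\bt\in\T}c_{t_1}\cdots c_{t_\ell}\,q^{-D(\bt)}$. Apply
Lemma~\ref{lem:block} to each $c_{t_i}$ and use $\sum_it_i=t$.
\end{proof}

The largest terms of $G$ are easy to locate. For $\bt\in\T$ the integers
$t_i-t_*$ sum to $r$, and so
\begin{equation}\label{eq:D}
  D(\bt)=\sum_{i=1}^\ell(t_i-t_*)^2-\frac{r^2}{\ell}\;\ge\;r-\frac{r^2}{\ell},
\end{equation}
because $u^2\ge u$ for every integer $u$. Equality holds exactly when every $t_i$
is $t_*$ or $t_*+1$.

\subsection{Upper Bounds}\label{subsec:upper}

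Let $\vartheta_q:=\sum_{n\in\Z}q^{-n^2}$. The first inequality of the next lemma,
with its proof, is standard in the theory of lattices (see~\cite{Ban,MR}).

\begin{lemma}\label{lem:theta}
For all $x\in\R$ and $q\ge2$,
\[
  \sum_{n\in\Z}q^{-(n-x)^2}\le\vartheta_q<1+\sqrt{\frac{\pi}{2\ln q}}.
\]
\end{lemma}

\begin{proof}
Poisson summation for the Gaussian \cite[Chapter~5]{SS} gives
\[
  \sum_{n\in\Z}q^{-(n-x)^2}
  =\sqrt{\frac{\pi}{\ln q}}\;\sum_{k\in\Z}e^{-\pi^2k^2/\ln q}\cos(2\pi kx),
\]
and every term on the right is largest at $x=0$. Next, $n^2\ge3n-2$ for integers
$n$, and $\ln q\le q-1\le q^2/4$. Hence
\[
  \vartheta_q-1\le\frac{2q^{-1}}{1-q^{-3}}\le\frac{16}{7q}
  <\frac{\sqrt{2\pi}}{q}\le\sqrt{\frac{\pi}{2\ln q}}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For all $m,\eta,\ell\ge1$, every prime power $q$ and $0\le t\le\mu\ell$,
\[
  V\le\min\{\kappa^t,\gamma_q^\ell\}\cdot
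  \min\left\{\binom{\ell+t-1}{\ell-1}q^{r^2/\ell-r},\;
  \vartheta_q^{\,\ell-1}\right\}.
\]
In particular, \eqref{eq:U1} and \eqref{eq:U2} hold.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sandwich} it is enough to bound $G$. This sum has at
most $\binom{\ell+t-1}{\ell-1}$ terms, each at most $q^{r^2/\ell-r}$ by
\eqref{eq:D}. Also, a tuple in $\T$ is determined by its first $\ell-1$ entries.
Dropping the last square from $D(\bt)$ and letting these entries range over $\Z$,
we get
\[
  G\le\Bigl(\sum_{n\in\Z}q^{-(n-\rho)^2}\Bigr)^{\ell-1}
   \le\vartheta_q^{\,\ell-1}
\]
from Lemma~\ref{lem:theta}. Since $k/(k+1)\ge1/2$, the same lemma shows that
$\vartheta_q$ is smaller than each of the $\ell-1$ factors of the product in
\eqref{eq:U2}.
\end{proof}

\subsection{Lower Bound}\label{subsec:lower}

\begin{theorem}\label{thm:lower}
For all $m,\eta,\ell\ge1$, every prime power $q$ and $0\le t\le\mu\ell$, the
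bound \eqref{eq:L} holds. That is,
\[
  \bigl|\Sp^{m,\eta,\ell,q}_t\bigr|\;\ge\;
  L_t:=\gamma_{q,m,\eta}^{-t/\mu}\binom{\ell}{r}
  q^{t(m+\eta-t/\ell)+r^2/\ell-r}.
\]
\end{theorem}

\begin{proof}
There are $\binom{\ell}{r}$ tuples with $r$ entries equal to $t_*+1$ and the
others equal to $t_*$. They lie in $\T$, since $t_*\le\mu$, and $t_*<\mu$ if
$r>0$. Each gives equality in \eqref{eq:D}, so
$G\ge\binom{\ell}{r}q^{r^2/\ell-r}$. Now apply Proposition~\ref{prop:sandwich}.
\end{proof}

This completes the proof of the main theorem. Its convex hull refinement follows
by the same reasoning as in~\cite{SJB}, which we include for completeness.

\begin{corollary}[{\cite[Theorem~19]{SJB}}]
The least concave majorant of $(\log_qL_t)_{t=0}^{\mu\ell}$ is a termwise lower
bound for $\bigl(\log_q|\Sp^{m,\eta,\ell,q}_t|\bigr)_{t=0}^{\mu\ell}$.
\end{corollary}

\begin{proof}
The ratios $N_i/N_{i-1}=d_i\,q^{m+\eta-2i+1}$ decrease, so $(N_i)_{i=0}^\mu$ is
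log-concave. The convolution of two finite positive log-concave sequences is
log-concave~\cite{Hog}. By \eqref{eq:exact}, $\log_q|\Sp^{m,\eta,\ell,q}_t|$ is
thus concave in $t$, and it majorizes $\log_qL_t$ by Theorem~\ref{thm:lower}.
\end{proof}

\section{Comparison of Proofs and Bounds}\label{sec:comparison}

The largest saving is in the lower bound \eqref{eq:L}. The proof in~\cite{SJB}
first compares Gaussian binomial coefficients in the bases $q$ and $q^{-2}$,
using a cited estimate and the pentagonal number theorem. It then bounds the rank
generating function coefficientwise by an auxiliary polynomial, factors that
polynomial, expands its $\ell$-th power and selects one term of each coefficient.
Lemma~\ref{lem:block} and a count of $\binom{\ell}{r}$ tuples replace all of
this. The ingredients have precedents. Nearly constant tuples were used in
\cite[Lemma~2]{OPB}. The product formula for $c_i$ and the bound
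$c_i\le\kappa^i$ appear in~\cite{SJB}, as does a geometric-mean estimate for the
factor $\prod_j(q^M-q^j)$ of $N_i$. That paper also notes that
$N_i^2\ge q^2N_{i-1}N_{i+1}$, which is equivalent to $d_i\ge d_{i+1}$, but uses
this only for the convex hull refinement. Our observation is that this
monotonicity already yields \eqref{eq:L} with its exact constant.

For \eqref{eq:U2}, the proof in~\cite{SJB} establishes a convolution inequality
for Gaussians of two different widths, by completing a square and comparing three
ranges of a sum with integrals, and then iterates it. Dropping one coordinate
makes the sum factor at once, so neither convolutions nor induction are needed.
Theta functions are suggested in~\cite{SJB} as a possible source of improvement,
and Theorem~\ref{thm:upper} confirms this. For each fixed $q$, it improves
\eqref{eq:U2} by a factor exponential in $\ell$. For instance,
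$\vartheta_2=2.128\ldots$, while the factors in \eqref{eq:U2} increase from
$2.505\ldots$ towards $3.128\ldots$ when $q=2$. The gain is then at least
$1.17^{\ell-1}$. For \eqref{eq:U1}, our argument is the term count
of~\cite{PRR,SJB}, which was already short.

In Section~\ref{sec:entropy} the probabilistic input, Chebyshev's inequality, is
the same as in~\cite{SJB}. The convexity of $\Phi$ replaces three separate steps:
the monotonicity of $yF'(y)/F(y)$, the bijection between $\beta$ and $\rho$, and
the minimization over $y$. The upper and lower bounds then both come from
\eqref{eq:tilt}.

\section{Conclusions}\label{sec:conclusions}

For blocks of equal size, the normalized size of a sum-rank sphere lies between
two explicit multiples of one Gaussian sum. Three direct estimates of this sum
give the closed-form bounds of~\cite{SJB}, and replace the product in the
convolution bound by $\vartheta_q^{\,\ell-1}$, which is smaller whenever
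$\ell\ge2$. For any coordinate-additive metric on a finite alphabet and
$0<\rho<\mu$, the entropy bounds follow from one change of measure, which also
shows exactly when the lower bounds are strict.

\begin{thebibliography}{99}

\bibitem{Loe}
H.-A. Loeliger, An upper bound on the volume of discrete spheres,
\emph{IEEE Trans. Inf. Theory} 40 (1994), 2071--2073.

\bibitem{GO}
M. Greferath and M. E. O'Sullivan, On bounds for codes over Frobenius rings under
homogeneous weights, \emph{Discrete Math.} 289 (2004), 11--24.

\bibitem{BGR}
E. Byrne, H. Gluesing-Luerssen and A. Ravagnani, Fundamental properties of
sum-rank-metric codes, \emph{IEEE Trans. Inf. Theory} 67 (2021);
arXiv:2010.02779.

\bibitem{PRR}
S. Puchinger, J. Renner and J. Rosenkilde, Generic decoding in the sum-rank
metric, \emph{IEEE Trans. Inf. Theory} 68 (2022); arXiv:2001.04812.

\bibitem{OPB}
C. Ott, S. Puchinger and M. Bossert, Bounds and genericity of sum-rank-metric
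codes, arXiv:2102.02244 (2021).

\bibitem{SJB}
H. Sauerbier Couv\'ee, T. Jerkovits and J. Bariffi, Bounds on sphere sizes in the
sum-rank metric and coordinate-additive metrics, arXiv:2404.10666 (2024).

\bibitem{DZ}
A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications},
2nd ed., Springer, 1998.

\bibitem{Ban}
W. Banaszczyk, New bounds in some transference theorems in the geometry of
numbers, \emph{Math. Ann.} 296 (1993), 625--635.

\bibitem{MR}
D. Micciancio and O. Regev, Worst-case to average-case reductions based on
Gaussian measures, \emph{SIAM J. Comput.} 37 (2007), 267--302.

\bibitem{SS}
E. M. Stein and R. Shakarchi, \emph{Fourier Analysis: An Introduction},
Princeton University Press, 2003.

\bibitem{Hog}
S. G. Hoggar, Chromatic polynomials and logarithmic concavity,
\emph{J. Combin. Theory Ser. B} 16 (1974), 248--254.

\end{thebibliography}

\end{document}
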